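# LOWER BOUNDS ON THE NUMBER OF BILINEAR CONSTRAINTS IN EXACT SEMIDEFINITE REFORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semidefinite programs with $k$ additional bilinear constraints whose second group of variables ranges over a polytope, and ask whether an exact reformulation can lower $k$. For every $k\ge2$ we give such a program whose convex hull is not a projection of any finite intersection of convex hulls of programs with fewer bilinear constraints. For quadratic programming over a polytope of dimension $d\ge4$, with one formulation serving all objectives, the least possible $k$ is exactly $d-2$. If constraints may be convexified in parallel and in succession, the numbers of branching parameters along some chain of steps must still add up to $d-O(\sqrt d\log d)$. The bounds concern exact finite formulations and hold for linear matrix inequalities of any size.

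**Keywords.** Bilinear constraint; Completely positive cone; Elimination distance; Nonconvexity rank; Spectrahedral shadow; Successive convexification.

## 1. Introduction and the problem setting

Many nonconvex problems become convex once a few variables are fixed. Decomposition methods branch on these variables only, so one looks for a formulation in which they are as few as possible (see Konno, Thach and Tuy [13], and Tuan and Apkarian [25]). In this paper we study how far such a reduction can go.

Let $X$ be a compact convex set, $P$ a polytope, and $h_1,\dots,h_k$ functions that are affine in each of $z$ and $p$. Consider the problem

$$\min_{z,p} f(z)\quad\text{s.t.}\quad z\in X,\quad p\in P,\quad h_i(z,p)\le0\quad(i=1,\dots,k). \tag{$BP_k$}$$

A convex objective can be moved into $X$, so we take $f$ linear. Let $S$ be the set of those $z$ for which a feasible $p$ exists. Knowing the optimal value for every $f$ amounts to knowing $\operatorname{conv}S$.

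Algorithms for one constraint of this kind were given by Muu [18] and by Horst, Muu and Nast [12]. Muu and Quy [19] met two constraints in a consumer problem with unknown prices $p$. They showed that with one constraint $p$ can be taken at a vertex of $P$, so that finitely many convex programs suffice. They also showed by an example that this fails with two constraints, and so they branched on $p$. This leaves open whether a different formulation could remove the second constraint, or more generally the $k$-th. NP-hardness does not distinguish the values $k\ge2$, because the pair $z_1\le p$, $pz_2\le1$ already expresses the hard multiplicative problem of Matsui [15].

For the question to have content, the convex part must be restricted. We allow any *spectrahedral shadow*, that is, any projection of the solution set of a linear matrix inequality (LMI). Our main test case is quadratic programming over a $d$-dimensional polytope $D\subset\mathbb R^d$. This is linear programming over

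$$Q(D):=\operatorname{conv}\Big\{\tbinom1y\tbinom1y^T: y\in D\Big\}.$$

The set $Q(D)$ is a spectrahedral shadow for $d\le3$ (Anstreicher and Burer [1]). Scheiderer [23] found the first convex semialgebraic sets that are not spectrahedral shadows. Bodirsky, Kummer and Thom [6] proved that the copositive cones of order at least five are such sets, and hence so is $Q(D)$ for a simplex with $d\ge4$. Nishijima [20] extended this to symmetric cones. Among spectrahedral shadows, the size of the LMIs gives a strict hierarchy (Averkov [3]). In global optimization, exact convex hulls of single bilinear or quadratic constraints were obtained in [9, 22]. Dey, Han and Wang [8] showed that intersecting such hulls over all aggregations of two bilinear equations need not be exact.

The results of [6, 20, 23] say that some nonconvexity must be added to semidefinite programming. To our knowledge, no earlier result says how much. We prove the following.

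- For each $k\ge2$ there is an instance of $(BP_k)$, with $X$ given by an LMI, whose convex hull cannot be assembled from finitely many instances with fewer bilinear constraints and a spectrahedral shadow as convex part (Theorem 4.3).
- For every polytope $D$ of dimension $d\ge4$, a single such instance needs exactly $d-2$ bilinear constraints, and exactly $d-3$ parameters, to represent $Q(D)$ (Theorem 4.5).
- Suppose that each round of a procedure convexifies finitely many groups of at most $k$ bilinear constraints, with arbitrary auxiliary variables and LMIs. Then at least $(d-O(\sqrt d\log d))/k$ rounds are needed to reach $Q(D)$ (Theorem 4.6).

These statements concern exact representation, and not running time or approximation. The two constraints of the consumer model in [19] bound one bilinear function from both sides, and our examples do not have that special form.

From [6] we take the use of Hahn series and of a copositive form scaled by infinitesimals. The new steps are to show that fixing one parameter costs at most one variable of the form, and to choose forms that survive many such losses.

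## 2. A rank for successive convexification

We write $\mathbb S^m_+$ for the cone of positive semidefinite matrices and $C^*$ for the dual of a cone $C$. Let $\mathcal R_0,\mathcal R_1,\dots$ be the smallest classes of closed convex cones that obey the following rules.

**Rule 1.** $\mathbb S^m_+\in\mathcal R_0$ for every $m$.

**Rule 2.** If $C,C'\in\mathcal R_r$, then $C\times C'\in\mathcal R_r$ and $C^*\in\mathcal R_r$.

**Rule 3.** Let $C\in\mathcal R_r$, let $T$ be a nonempty semialgebraic set of dimension at most $s$, and let $A(p)$ be a matrix whose entries are polynomials in $p$. Then

$$\operatorname{cl}\operatorname{conv}\{z: A(p)z\in C\text{ for some }p\in T\}\in\mathcal R_{r+s}.$$

The *rank* $\rho(C)$ is the least $r$ with $C\in\mathcal R_r$. The rank of a nonempty compact convex set $Q$ is that of the cone generated by $\{1\}\times Q$. Parameters used in succession are added, whereas for parameters used in parallel only the maximum counts. This is a continuous analogue of sequential convexification in 0–1 programming [4].

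Taking $T$ finite shows that linear preimages, finite intersections and closed convex hulls of finite unions do not raise the rank. Neither do closed linear images, since $\operatorname{cl}A(C)=((A^T)^{-1}(C^*))^*$. By homogenization, a nonempty compact set of the form

$$\pi\big(\{u: A_iu\in Q_i,\ i=1,\dots,q\}\big),\qquad \pi,A_i\text{ affine}, \tag{2.1}$$

has rank at most $\max_i\rho(Q_i)$.

The cones of rank zero are exactly the closed cones that are spectrahedral shadows, because that class is stable under the operations above [24, Section 1]. All cones in $\mathcal R_r$ are semialgebraic. Conversely, every closed convex semialgebraic cone has finite rank, as one sees by letting $p$ run over the cone itself.

**Lemma 2.1.** *Let $(BP_k)$ be feasible, with $k\ge1$ and $\rho(X)=r$.*

*(i) Every $z\in S$ has a feasible $p$ in a face of $P$ of dimension at most $k-1$, and $\rho(\operatorname{conv}S)\le r+k-1$.*

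*(ii) The convex hull of the feasible pairs $(z,p)$ has rank at most $r+k$. This remains true if some of the $k$ constraints are equations.*

*Proof.* If $P$ is cut by $j$ halfspaces or hyperplanes, every vertex of the resulting polytope lies in a face of $P$ of dimension at most $j$.

(i) Given $z\in S$, minimize $h_k(z,\cdot)$ over $\{p\in P:h_i(z,p)\le0,\ i<k\}$ and take an optimal vertex. This proves the first claim. Now apply Rule 3 with $T$ the union of the faces of dimension at most $k-1$. For $C$ take the product of the cone over $\{1\}\times X$ with $\mathbb R^k_+$, and let $A(p)$ send $(1,z)$ to $(1,z,-h(z,p))$.

(ii) Each feasible $(z,p)$ is a convex combination of feasible pairs $(z,p')$ with $p'$ in a face of dimension at most $k$. Argue as in (i) with these faces. To retain $p$, add a variable $w$ and the equation $w=z_0p$, where $z_0$ is the homogenizing variable. □

For $k=1$, part (i) is the bilinear case of [19, Lemma 3.1].

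## 3. A lower bound by graph elimination

We begin with some facts on Hahn series [2, Chapter 3]. Let $\Gamma$ be an ordered $\mathbb Q$-vector space. The field $H=\mathbb R((\Gamma))$ consists of the formal sums $g=\sum_\gamma g_\gamma\varepsilon^\gamma$ with real coefficients and well-ordered support. The least element of the support is the valuation $v(g)$, and the corresponding term is the leading term.

The field $H$ is real closed. It is also *maximal*: it has no proper valued field extension with the same value group and residue field. We call $g$ *finite* if $v(g)\ge0$, and then put $\operatorname{st}g=g_0$. We call $g$ *infinitesimal*, written $o(1)$, if $v(g)>0$. Zero counts as infinitesimal.

A real semialgebraic set $C$ has an extension $C(H)$ defined by the same formula. By Tarski's transfer principle [5], first-order statements about such sets pass from $\mathbb R$ to $H$. Membership in them is preserved by embeddings of real closed fields that fix $\mathbb R$.

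A *grading* of $H$ by a finite set $I$ is a linear map $a:\Gamma\to\mathbb Q^I$. The *exponent* of $g\ne0$ is $a(v(g))$. For $\sigma\in\mathbb R^I_{>0}$ and $b\in\mathbb Q^I$ write $\sigma^b=\prod_i\sigma_i^{b_i}$. The map

$$\alpha_\sigma\Big(\sum g_\gamma\varepsilon^\gamma\Big):=\sum g_\gamma\,\sigma^{a(\gamma)}\varepsilon^\gamma$$

is an automorphism of $H$. It preserves valuations and fixes the real closed subfield $H_0:=\mathbb R((\ker a))$ pointwise.

Let $z,l\in H^N$. If $\langle l,\alpha_\sigma z\rangle$ is finite for every $\sigma$, we call

$$F(\sigma):=\operatorname{st}\langle l,\alpha_\sigma z\rangle$$

the *profile* of the pair $(z,l)$. Since $\alpha_\sigma$ preserves valuations, the profile is unchanged when $z$ or $l$ is replaced by a vector that is sufficiently close to it in $H^N$.

We call $F$ a *profile of the cone $C$* if it arises in this way, for some $\Gamma$ and $a$, with $z\in C(H)$ and $l\in C^*(H)$. Such a profile is nonnegative. A *signomial* is a finite real linear combination of functions $\sigma^b$ with $b\in\mathbb Q^I$.

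**Lemma 3.1.** *Every $z\in H^N$ is a finite sum $\sum_\mu g_\mu\zeta_\mu$, where $\zeta_\mu\in H_0^N$ and the $g_\mu\in H\setminus\{0\}$ have distinct exponents $b^\mu$. If $(z,l)$ has a profile $F$, then the elements $c_\mu:=g_\mu\langle l,\zeta_\mu\rangle$ are finite, and $F$ is the signomial*

$$F(\sigma)=\sum_\mu \operatorname{st}(c_\mu)\,\sigma^{b^\mu}.$$

*Proof.* We claim that every finite-dimensional $H_0$-subspace $V$ of $H$ has a basis with distinct exponents. Take $0\ne g\in V$, of exponent $b$. The map that keeps only the terms with $a(\gamma)=b$ is $H_0$-linear, has one-dimensional range, and does not annihilate $g$. Its kernel in $V$ has codimension one and contains no element of exponent $b$. The claim follows by induction, and we apply it to the span of the coordinates of $z$.

It follows that

$$\langle l,\alpha_\sigma z\rangle=\sum_\mu c_\mu\big(\sigma^{b^\mu}+o(1)\big).$$

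Let $c_*$ be a $c_\mu$ of least valuation. If it were not finite, division by $c_*$ would give $\sum_\mu\operatorname{st}(c_\mu/c_*)\sigma^{b^\mu}=0$ for all $\sigma$. This contradicts the linear independence of distinct monomials. So every $c_\mu$ is finite, and the formula follows. □

**Lemma 3.2.** *Let $C$ be a real closed convex semialgebraic cone and $A$ a matrix over $H_0$. Suppose that $Az\in C(H)$ and that $l$ is nonnegative on $\{w:Aw\in C(H)\}$. If $(z,l)$ has a profile, then it is a profile of $C$.*

*Proof.* The identity $(A^{-1}(C))^*=\operatorname{cl}A^T(C^*)$ transfers to $H$. So we may replace $l$ by a nearby vector $A^Tl'$ with $l'\in C^*(H)$. Since $\alpha_\sigma$ fixes the entries of $A$, we have $\langle A^Tl',\alpha_\sigma z\rangle=\langle l',\alpha_\sigma(Az)\rangle$. □

To use this lemma in Rule 3, we must move the parameter $p$ into $H_0$. The next lemma does this at the price of one variable per parameter.

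**Lemma 3.3.** *Let $p\in H^m$ have transcendence degree at most $s$ over $\mathbb R$. Then there are a set $J\subseteq I$ with $|J|\le s$, a Hahn field $H'$ graded by $I\setminus J$, and embeddings $\beta,\iota:H\to H'$ fixing $\mathbb R$, such that:*

*(i) the coordinates of $\beta p$ lie in $H'_0$;*

*(ii) whenever a pair $(z,l)$ has a profile $F$ whose exponents are nonnegative, the pair $(\beta z,\iota l)$ has the profile $F|_{\sigma_J=0}$.*

*Proof.* We first treat one element $t\in H\setminus H_0$. Let $t_0\in H_0$ be the sum of its terms with $a(\gamma)=0$. Then

$$t=t_0+c\,\varepsilon^{\gamma_0}(1+\delta),$$

where $c\ne0$ is real, $\delta$ is infinitesimal and $b:=a(\gamma_0)\ne0$. Choose $j$ with $b_j\ne0$, put $\lambda(\gamma):=a_j(\gamma)/b_j$, and define

$$\psi\Big(\sum g_\gamma\varepsilon^\gamma\Big):=\sum g_\gamma\varepsilon^\gamma(1+\delta)^{\lambda(\gamma)}.$$

The powers are binomial series, and the sum is defined by Neumann's lemma on well-ordered supports. The map $\psi$ is a field embedding that fixes $H_0$ and preserves leading terms. Its image is maximal and has the same value group and residue field as $H$, so $\psi$ is onto. The inverse $\varphi:=\psi^{-1}$ also fixes $H_0$ and preserves leading terms, and

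$$\varphi t=t_0+c\,\varepsilon^{\gamma_0}.$$

Order $\Gamma':=\Gamma\times\mathbb Q$ lexicographically, with the first component dominant. Let $H':=\mathbb R((\Gamma'))$ carry the grading

$$a'(\gamma,q):=\big(a_i(\gamma)-b_i\lambda(\gamma)\big)_{i\ne j}.$$

The order-preserving maps $\gamma\mapsto(\gamma,a_j(\gamma))$ and $\gamma\mapsto(\gamma,0)$ induce embeddings $\beta_0$ and $\iota_0$ of $H$ in $H'$. Put $\beta:=\beta_0\varphi$ and $\iota:=\iota_0\varphi$. These two embeddings agree on $H_0$ and send it into $H'_0$. Moreover $\beta t\in H'_0$, because $a'(\gamma_0,q)=0$.

Let $(z,l)$ be as in (ii), expand $z$ by Lemma 3.1, and put $\eta:=\varepsilon^{(0,1)}$. Comparing leading terms gives

$$\langle\iota l,\alpha'_\sigma\beta z\rangle
=\sum_\mu\iota(c_\mu)\,\frac{\alpha'_\sigma\beta g_\mu}{\iota g_\mu}
=\sum_\mu\iota(c_\mu)\,\eta^{b^\mu_j}\Big(\prod_{i\ne j}\sigma_i^{\,b^\mu_i-b_ib^\mu_j/b_j}+o(1)\Big).$$

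If $c_\mu$ is infinitesimal, then so is $\iota(c_\mu)\eta^q$ for every rational $q$, by the choice of the order. Otherwise $b^\mu$ is an exponent of $F$, so $b^\mu_j\ge0$. In that case the summand is infinitesimal if $b^\mu_j>0$, and has standard part $\operatorname{st}(c_\mu)\sigma^{b^\mu}$ if $b^\mu_j=0$. Hence the new profile is $F|_{\sigma_j=0}$.

For general $p$, choose at most $s$ coordinates over which the others are algebraic. Treat them in turn, skipping any whose current image already lies in the current fixed subfield, and compose the embeddings. This gives (ii) and places the chosen coordinates in $H'_0$. Since $H'_0$ is real closed, it is algebraically closed in $H'$, and (i) follows. □

Note that $J$, $\beta$ and $\iota$ depend on $p$ but not on the pair $(z,l)$.

We now choose the profiles. For a triangle-free graph $G$ with vertex set $I$ and edge set $E$, let

$$M_G(\sigma):=\Big(\sum_{i\in I}\sigma_i\Big)^2-4\sum_{\{i,j\}\in E}\sigma_i\sigma_j .$$

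By the Motzkin–Straus theorem [17], $M_G\ge0$ on the nonnegative orthant. For the five-cycle it is the Horn form. We also write $M_G$ for the symmetric matrix of this form.

The *elimination distance* of $G$ to the bipartite graphs, in the sense of Bulian and Dawar [7], is defined recursively:

- $\operatorname{ed}(G)=0$ if $G$ is bipartite;
- $\operatorname{ed}(G)=1+\min_j\operatorname{ed}(G-j)$ if $G$ is connected and not bipartite;
- in general, $\operatorname{ed}(G)$ is the maximum over the components of $G$.

By definition, deleting a vertex lowers it by at most one.

If a signomial $f$ satisfies $|f|\le(\sum_i\sigma_i)^m$, then its exponents lie in the simplex $\{b\ge0:\sum_ib_i=m\}$. Otherwise there is a vector $w$ such that $\langle w,b\rangle$ is maximized at a single exponent of $f$, with a value above $m\max_iw_i$. The bound then fails along $\sigma_i=e^{\tau w_i}$ as $\tau\to\infty$.

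We say that a signomial $F$ is *dominated by $G$* if $0\le F\le M_G$. Its exponents are then nonnegative, so $F$ extends continuously to the closed orthant. With $e_i$ the unit vectors, let $\nu(F)$ be the elimination distance of the subgraph of $G$ induced on $\{i:F(e_i)>0\}$.

Part (i) of the next lemma is a signomial counterpart of the extremality results in [11]. Part (ii) is the argument of Powers and Reznick [21] for the Horn form; see [6, Examples 3.4 and 3.5].

**Lemma 3.4.** *Let $F$ be dominated by a triangle-free graph $G$.*

*(i) If $F=\sum_\mu F_\mu$ with finitely many nonnegative signomials $F_\mu$, then $\nu(F_\mu)\ge\nu(F)$ for some $\mu$.*

*(ii) If $F$ is a sum of squares of signomials, then $\nu(F)=0$.*

*(iii) For $J\subseteq I$, the signomial $F|_{\sigma_J=0}$ is dominated by $G-J$, and $\nu(F|_{\sigma_J=0})\ge\nu(F)-|J|$.*

*Proof.* Let $f$ be a signomial with $|f|\le M_G^{m/2}$, where $m\in\{1,2\}$. Let $i,j,k$ be three distinct vertices forming a path. Set all other variables to zero. As $G$ has no triangle, $M_G$ becomes $(\sigma_i-\sigma_j+\sigma_k)^2$.

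Substitute $\sigma=u^q$, where $q$ is a common denominator of the exponents. Then $f$ becomes a form of degree $mq$. It is bounded on the orthant by $|\Phi|^m$, where $\Phi=u_i^q-u_j^q+u_k^q$. The projective curve $\Phi=0$ is smooth, hence irreducible, and has infinitely many positive points. Therefore $\Phi$ divides $f$. If $m=2$, the quotient also vanishes at these points, so $\Phi^2$ divides $f$. By degree, $f$ is a constant multiple of $\Phi^m$. Thus

$$f(e_i)=(-1)^mf(e_j)=f(e_k). \tag{3.1}$$

(i) We may assume $\nu(F)>0$. Let $B$ be a component of the subgraph induced on $\{i:F(e_i)>0\}$ with $\operatorname{ed}(B)=\nu(F)$. It is not bipartite, so each of its edges lies in a path on three vertices. By (3.1) with $m=2$, the value $F_\mu(e_i)$ is the same for all $i\in B$. For some $\mu$ this value is positive. Since $F_\mu\le F$, the graph $B$ is then also a component of the subgraph belonging to $F_\mu$.

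(ii) Let $F=\sum f_\mu^2$. By (3.1) with $m=1$, the values $f_\mu(e_i)$ alternate in sign along any cycle. They therefore vanish on every odd cycle, and $\{i:F(e_i)>0\}$ induces a bipartite graph.

(iii) Setting $\sigma_J=0$ turns $M_G$ into $M_{G-J}$ and leaves $F(e_i)$ unchanged for $i\notin J$. □

**Theorem 3.5.** *Let $G$ be triangle-free. If $M_G$ is a profile of a closed convex semialgebraic cone $C$, then $\rho(C)\ge\operatorname{ed}(G)$.*

*Proof.* We show that if $C\in\mathcal R_r$, then $\nu(F)\le r$ for every profile $F$ of $C$ and every triangle-free graph dominating it. This suffices, because $\nu(M_G)=\operatorname{ed}(G)$. We use induction on the construction of $C$. Let $F$ be the profile of $(z,l)\in C(H)\times C^*(H)$.

*Rule 1.* Write $z=\sum_i z_iz_i^T$ and $l=\sum_j l_jl_j^T$ over $H$. Then

$$\langle l,\alpha_\sigma z\rangle=\sum_{i,j}\langle l_j,\alpha_\sigma z_i\rangle^2 .$$

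Every term is finite, so each pair $(z_i,l_j)$ has a profile. By Lemma 3.1, $F$ is a sum of squares of signomials. Lemma 3.4(ii) gives $\nu(F)=0$.

*Rule 2.* For a product, $\langle l,\alpha_\sigma z\rangle$ is a sum of two nonnegative terms, so both are finite. Thus $F$ is a sum of profiles of the two factors, and Lemma 3.4(i) applies.

For a dual cone, use the identity

$$\langle z,\alpha_\sigma^{-1}l\rangle=\alpha_\sigma^{-1}\langle l,\alpha_\sigma z\rangle .$$

It shows that $(l,z)$ has the profile $F$ for the grading $-a$. So a cone and its dual have the same profiles.

*Rule 3.* Let $C=\operatorname{cl}\operatorname{conv}U$, where

$$U=\{w:A(p)w\in C_1\text{ for some }p\in T\},\qquad C_1\in\mathcal R_{r-s},\qquad\dim T\le s .$$

By Carathéodory's theorem and transfer, we may replace $z$ by a nearby finite sum of points $z_\mu\in U(H)$. Each $\langle l,\alpha_\sigma z_\mu\rangle$ is nonnegative, so $F$ is the sum of the profiles $F_\mu$ of the pairs $(z_\mu,l)$. By Lemma 3.4(i), fix $\mu$ with $\nu(F_\mu)\ge\nu(F)$.

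Choose $p\in T(H)$ with $A(p)z_\mu\in C_1(H)$. Any $s+1$ coordinates satisfy a nonzero real polynomial equation on $T$, so $p$ has transcendence degree at most $s$. Apply Lemma 3.3. The pair $(\beta z_\mu,\iota l)$ has the profile $F_\mu|_{\sigma_J=0}$, where $|J|\le s$.

The matrix $A':=A(\beta p)$ has entries in $H'_0$, and $A'\beta z_\mu\in C_1(H')$. Since $\beta p\in T(H')$, the cone $\{w:A'w\in C_1(H')\}$ is contained in $C(H')$. So $\iota l\in C^*(H')$ is nonnegative on it. By Lemma 3.2, $F_\mu|_{\sigma_J=0}$ is a profile of $C_1$. The induction hypothesis and Lemma 3.4(iii) now give

$$\nu(F)\le\nu(F_\mu)\le\nu(F_\mu|_{\sigma_J=0})+s\le r. \qquad\square$$

## 4. Results for bilinear and quadratic programs

Throughout this section we take $I=\{1,\dots,n\}$ and $\Gamma=\mathbb Q^n$, ordered so that $e_1<\dots<e_n$. The grading is the identity. Put $\xi_i:=\varepsilon^{e_i}$ and $\Xi:=\operatorname{diag}(\xi)$. Since $\alpha_\sigma\xi_i=\sigma_i\xi_i$, every real symmetric matrix $M$ satisfies

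$$\langle\Xi^{-1}M\Xi^{-1},\alpha_\sigma(\xi\xi^T)\rangle=\sigma^TM\sigma . \tag{4.1}$$

For $k\ge2$, define a graph $G_k$ as follows. Start from $W=\{1,\dots,k\}$. Join every two vertices of $W$ by a path of length two and a path of length three, all with new interior vertices. Then $G_k$ has $k(3k-1)/2$ vertices, and $W$ is independent. For $w\in W$, the graph

$$G_k^w:=G_k-(W\setminus\{w\})$$

is a forest. In particular, $G_k$ is triangle-free.

**Lemma 4.1.** *(i) $\operatorname{ed}(G_k)\ge k-1$.*

*(ii) For every $n\ge5$ there is a triangle-free graph on $n$ vertices whose elimination distance is at least*

$$\ell(n):=\max\big\{\lfloor n/5\rfloor,\ n-5\lceil200\sqrt n\ln n\rceil\big\}.$$

*Proof.* We use the following criterion. Suppose that to each vertex set $J$ with $|J|<r$ we can assign a nonbipartite component $B(J)$ of $G-J$, with $B(J')\subseteq B(J)$ whenever $J\subseteq J'$. Then $\operatorname{ed}(G)\ge r$. Indeed, if $|J|<r-1$ and $j\in B(J)$, then $B(J\cup\{j\})$ is a component of $B(J)-j$. Downward induction on $|J|$ gives $\operatorname{ed}(B(J))\ge r-|J|$.

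(i) Let $|J|\le k-2$ and $b=|J\setminus W|$. At least $b+2$ vertices of $W$ remain, and at most $b$ of the five-cycles joining two of them are damaged. A complete graph on at least $b+2$ vertices stays connected when $b$ edges are removed. So $W\setminus J$ lies in one component $B(J)$, and this component contains a five-cycle. The criterion applies with $r=k-1$.

(ii) Replace the vertices of a five-cycle by independent sets of size at least $\lfloor n/5\rfloor$, and its edges by complete bipartite graphs. The result is triangle-free. It stays connected and nonbipartite after fewer than $\lfloor n/5\rfloor$ deletions, which gives the first bound.

For the second bound put $s=\lceil200\sqrt n\ln n\rceil$, and assume $5s\le n$. We construct a triangle-free graph with an edge between any two disjoint $s$-sets, by the deletion method of Erdős [10] and Krivelevich [14]. Choose edges independently with probability $q=1/(10\sqrt n)$. Then delete the edges of a maximal family of edge-disjoint triangles.

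Fix disjoint $s$-sets $V_1,V_2$, and put $\mu=qs^2$. By Chernoff's bound, the probability that at most $\mu/2$ edges were chosen between them is at most $e^{-\mu/8}$. The expected number of triangles containing such an edge is at most $s^2nq^3=\mu/100$. So the probability that there are $j=\lceil\mu/6\rceil$ edge-disjoint ones is at most

$$(\mu/100)^j/j!\le(0.06e)^j\le e^{-\mu/6}.$$

Outside these two events, an edge between $V_1$ and $V_2$ survives. Since $\mu\ge20s\ln n$, we have $2n^{2s}e^{-\mu/8}<1$. So the required graph $G$ exists.

Let $|J|\le n-5s$. If all components of $G-J$ had fewer than $s$ vertices, some union of them would have between $s$ and $2s$ vertices. It would have no edge to the remaining vertices, which is impossible. So some component $B(J)$ has at least $s$ vertices. Fewer than $s$ vertices of $G-J$ can lie outside it, so it is unique and has more than $4s$ vertices. It is not bipartite, since $G$ has no independent set of size $2s$. Uniqueness gives the required inclusions, and the criterion applies. □

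Let $\mathcal N_n$ be the cone of positive semidefinite $n\times n$ matrices with nonnegative entries, and let $\Delta_k$ be the unit simplex in $\mathbb R^k$. For $k\le n$ consider the $k$ bilinear constraints

$$Y_{ii}\le p_i\sum_{j=1}^kY_{ij},\qquad i=1,\dots,k. \tag{4.2}$$

Let $S_{n,k}$ be the set of $Y\in\mathcal N_n$ whose entries sum to one and which satisfy (4.2) for some $p\in\Delta_k$. This is the feasible set of an instance of $(BP_k)$. Let $B_p$ be the block diagonal $n\times(n-k+1)$ matrix whose blocks are the column $p$ and the identity of order $n-k$.

**Lemma 4.2.** *A matrix $Y\in\mathcal N_n$ satisfies (4.2) with $p\in\Delta_k$ if and only if $Y=B_pZB_p^T$ for some $Z\in\mathcal N_{n-k+1}$. In particular, $xx^T\in S_{n,k}$ for every $x\in\Delta_n$.*

*Proof.* Let $Y$ be the Gram matrix of $v_1,\dots,v_n$, and put $v=v_1+\dots+v_k$. By (4.2) and the Cauchy–Schwarz inequality, $\|v_i\|\le p_i\|v\|$ for $i\le k$. Summation gives equality in the triangle inequality, so $v_i=p_iv$. Take for $Z$ the Gram matrix of $v,v_{k+1},\dots,v_n$.

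Conversely, $B_pZB_p^T$ satisfies (4.2) with equality. Finally, every $x\ge0$ equals $B_py$ for some $p\in\Delta_k$ and $y\ge0$. □

**Theorem 4.3.** *Let $k\ge2$ and $n=k(3k-1)/2$. Then*

$$\rho(\operatorname{conv}S_{n,k})=k-1 .$$

*In particular, $\operatorname{conv}S_{n,k}$ has no representation (2.1) in which each $Q_i$ is the set $\operatorname{conv}S$ of a problem $(BP_{k-1})$ whose convex part $X$ is a spectrahedral shadow.*

*Proof.* Lemma 2.1(i) gives the upper bound. It also shows that every representation of the stated kind has rank at most $k-2$. So it remains to prove the lower bound.

Let $C$ be the convex cone generated by $S_{n,k}$. It is linearly isomorphic to the cone over $\{1\}\times\operatorname{conv}S_{n,k}$. We claim that $\Lambda M_{G_k}\Lambda\in C^*$ for every positive diagonal matrix $\Lambda$.

Given $p\in\Delta_k$, we can write $\Lambda B_p=B_\theta\Lambda'$, with $\theta\in\Delta_k$ and $\Lambda'$ positive diagonal. Since $W$ is independent,

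$$B_\theta^TM_{G_k}B_\theta=\sum_{w\in W}\theta_wM_{G_k^w}.$$

For a bipartite graph with classes $V_1,V_2$, the form $M$ equals

$$\Big(\sum_{i\in V_1}\sigma_i-\sum_{j\in V_2}\sigma_j\Big)^2+4\sum_{\substack{i\in V_1,\ j\in V_2\\ \{i,j\}\notin E}}\sigma_i\sigma_j .$$

Each $G_k^w$ is bipartite. Hence $B_p^T\Lambda M_{G_k}\Lambda B_p$ is the sum of a positive semidefinite matrix and a nonnegative matrix. Its inner product with any $Z\in\mathcal N_{n-k+1}$ is nonnegative, and the claim follows from Lemma 4.2.

By transfer, $\Xi^{-1}M_{G_k}\Xi^{-1}\in C^*(H)$. By Lemma 4.2 and transfer, $\xi\xi^T\in C(H)$. So (4.1) shows that $M_{G_k}$ is a profile of $C$. Theorem 3.5 and Lemma 4.1(i) give $\rho(C)\ge k-1$. □

We turn to quadratic programming. Let $D\subset\mathbb R^d$ be a $d$-dimensional polytope, and put $n=d+1$. Let $\hat D\subset\mathbb R^n$ be the cone over $\{1\}\times D$, and let $C_D$ be the convex cone generated by the matrices $uu^T$ with $u\in\hat D$. The set $Q(D)$ is a compact base of $C_D$, so $\rho(Q(D))=\rho(C_D)$.

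**Lemma 4.4.** *In suitable real linear coordinates on $\mathbb R^n$, we have $\hat D\subseteq\mathbb R^n_+$ and $\xi\in\hat D(H)$.*

*Proof.* Take faces $\{0\}=D_0\subset D_1\subset\dots\subset D_n=\hat D$ with $\dim D_i=i$. Let $x_i$ be a linear form that is nonnegative on $\hat D$ and vanishes there exactly on $D_{i-1}$. Choose $u_i\in D_i$ with $x_i(u_i)=1$. The matrix $(x_i(u_j))$ is upper triangular with unit diagonal, so the $x_i$ are coordinates.

The point with coordinates $\xi$ is $\sum_j\lambda_ju_j$, where $\lambda_j-\xi_j$ is a real linear combination of $\xi_{j+1},\dots,\xi_n$. Each $\xi_{i+1}/\xi_i$ is infinitesimal, so every $\lambda_j$ is positive. □

In these coordinates, transfer gives

$$\xi\xi^T\in C_D(H),\qquad \Xi^{-1}M\Xi^{-1}\in C_D^*(H) \tag{4.3}$$

for every real symmetric matrix $M$ whose form is nonnegative on $\mathbb R^n_+$.

**Theorem 4.5.** *Let $D$ be a polytope of dimension $d\ge4$.*

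*(i) $Q(D)$ is a linear image of $\operatorname{conv}S$ for a problem $(BP_{d-2})$ in which $X$ is given by an LMI and $P$ is a simplex of dimension $d-3$.*

*(ii) Suppose that*

$$Q(D)=\pi\big(\operatorname{conv}\{z:L(z,p)\succeq0\text{ for some }p\in T\}\big),$$

*where $\pi$ is affine, $T$ is semialgebraic, and the symmetric matrix $L$ is affine in $z$ and polynomial in $p$. Then $\dim T\ge d-3$.*

*Consequently, $d-2$ is the least $k$ for which $Q(D)$ is an affine image of $\operatorname{conv}S$ for a problem $(BP_k)$ with $X$ a spectrahedral shadow.*

*Proof.* (i) Triangulate $D$. For each simplex $\tau$, let $U_\tau$ be the matrix with columns $\binom1y$, where $y$ runs over the vertices of $\tau$. Let $X$ consist of the families $(Y_\tau)$ in $\mathcal N_n$ for which the entries of $Y:=\sum_\tau Y_\tau$ sum to one. Impose (4.2) on $Y$ with $k=n-3=d-2$, and map $(Y_\tau)$ to $\sum_\tau U_\tau Y_\tau U_\tau^T$.

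By Lemma 4.2, the leading $k\times k$ block of a feasible $Y$ is a multiple of $pp^T$. The same then holds for each positive semidefinite summand $Y_\tau$, which therefore satisfies (4.2). Hence $Y_\tau=B_pZ_\tau B_p^T$ with $Z_\tau\in\mathcal N_4$. Every matrix in $\mathcal N_4$ is a sum of matrices $yy^T$ with $y\ge0$ [16]. So the image of $S$ lies in $Q(D)$. By Lemma 4.2 it contains every generator of $Q(D)$.

(ii) Suppose that $\dim T\le n-5$. Homogenize $\pi$ to a linear map $\hat\pi$. Let $A(p)$ be the linear map that sends $(1,z)$ to the block diagonal matrix with blocks $1$ and $L(z,p)$. If $p\in T$ admits a feasible $z$, then $\{w:A(p)w\succeq0\}$ is the closed cone generated by the feasible vectors $(1,z)$. So $\hat\pi$ maps it into $C_D$.

The generators of $Q(D)$ have rank one and are extreme points. Each is therefore the image of a feasible $z$. Using the coordinates of Lemma 4.4 and transfer, we obtain $p\in T(H)$ and a vector $w$ with positive first coordinate such that

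$$A(p)w\succeq0,\qquad \hat\pi w=\xi\xi^T .$$

Apply Lemma 3.3 to $p$. It gives a set $J$ with $|J|\le n-5$. Choose five indices outside $J$, and let $M$ be the matrix of the Horn form in these five variables, extended by zeros. Put

$$l:=\hat\pi^T(\Xi^{-1}M\Xi^{-1}).$$

By (4.1), the profile of $(w,l)$ is the Horn form. It does not involve $\sigma_J$, so it is also the profile of $(\beta w,\iota l)$.

The parameter $\beta p\in T(H')$ admits a feasible point, obtained by normalizing $\beta w$. By (4.3), $\iota l$ is therefore nonnegative on $\{w':A(\beta p)w'\succeq0\}$. Lemma 3.2 shows that the Horn form is a profile of a positive semidefinite cone. As in the case of Rule 1 in Theorem 3.5, it is then a sum of squares of signomials. Setting the other variables equal to one contradicts Lemma 3.4(ii) for the five-cycle.

For the last statement, adjoin to $z$ the auxiliary variables that describe $X$. Place the LMI for $X$ and the functions $-h_i$ in one block diagonal matrix $L$. By Lemma 2.1(i) we may take $\dim T\le k-1$, and (ii) gives $k\ge d-2$. □

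**Theorem 4.6.** *For every polytope $D$ of dimension $d\ge4$,*

$$\ell(d+1)\le\rho(Q(D))\le d-3 ,$$

*and hence $\rho(Q(D))=d-O(\sqrt d\log d)$. The same bounds hold for the cone of quadratic functions that are nonnegative on $D$. In particular, the completely positive and copositive cones of order $n\ge5$ have rank between $\ell(n)$ and $n-4$.*

*Proof.* The upper bound follows from Theorem 4.5(i) and Lemma 2.1(i). Let $G$ be the graph of Lemma 4.1(ii). By (4.1) and (4.3), $M_G$ is a profile of $C_D$, so Theorem 3.5 gives the lower bound. The cone of nonnegative quadratic functions is $C_D^*$, which has the same rank. When $D$ is a simplex, $C_D$ is linearly isomorphic to the completely positive cone. □

**Remark 4.7.** Consider a procedure that starts from spectrahedral shadows. In each round it forms finitely many compact convex sets from earlier ones by LMIs, auxiliary variables, intersections and projections. On each of them it then convexifies at most $k$ bilinear constraints exactly, in either sense of Lemma 2.1. A round raises the rank by at most $k$. Hence reaching $Q(D)$ takes at least $\ell(d+1)/k$ rounds. This holds for every $d$-dimensional polytope, and so also for every full-dimensional box or simplex produced by spatial branching.

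## 5. Conclusion

We studied exact reformulations of convex programs with additional bilinear constraints, when the convex part is a spectrahedral shadow. One constraint never leads beyond semidefinite programming, and each further constraint gives a strictly larger class of convex hulls. Quadratic programming over a polytope of dimension $d\ge4$ needs exactly $d-2$ constraints in a single formulation. Parallel and successive convexification saves at most $O(\sqrt d\log d)$ of its $d-3$ parameters.

Two questions remain open. We do not know whether any such saving is possible, that is, whether $\rho(Q(D))=d-3$ for all $d\ge4$. We also do not know the largest rank of $\operatorname{conv}S$ in $(BP_k)$ when $X$ is required to be a polytope.
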